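\documentclass[aps,preprint]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}[1][Proof]{\par\noindent\textit{#1.}\ }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\artanh}{\operatorname{artanh}}

\begin{document}
\title{Gibbs potential of the Sherrington-Kirkpatrick model at
disorder-independent magnetizations and the equivalence of real replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the Gibbs potential of the Sherrington-Kirkpatrick (SK) model,
the Legendre transform of the free energy in all local magnetic fields, at
every temperature and for local magnetizations chosen independently of the
couplings. Its limit is a variational formula in which real replicas may
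carry different magnetizations that only average to the prescribed ones.
Nearly optimal conjugate fields can be computed from a bounded number of
evaluations of the Hamiltonian and its gradient. Both results hold for finite
even mixtures of $p$-spin interactions. In the SK model, for such
magnetizations, the Thouless-Anderson-Palmer (TAP) formula is exact for every
profile if and only if $\beta\le1$. The hierarchical TAP free energy of
equivalent replicas is exact at all temperatures when the mean square
magnetization is below an absolute constant. It fails for some uniform
magnetization whenever $\beta>\sqrt2$, and for $\beta\ge10$ it can fail
although both of Plefka's conditions hold.
\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}

Thouless, Anderson and Palmer (TAP) described the Sherrington-Kirkpatrick
(SK) model by a free energy depending on $N$ local magnetizations
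$m_i$~\cite{SK,TAP}. Plefka gave this function a thermodynamic
meaning~\cite{Plefka}. It is the second-order truncation of the Gibbs
potential, which is the Legendre transform of the free energy with respect to
$N$ local fields. He argued that the remaining terms are negligible when
\begin{equation}\label{eq:Plefka}
\frac{\beta^2}N\sum_i(1-m_i^2)^2<1,\qquad
\frac{2\beta^2}N\sum_i m_i^2(1-m_i^2)<1 .
\end{equation}
The expansion does not say what the Gibbs potential is outside this region,
nor can it detect a first-order transition inside it.

Jani\v s attributed the breakdown of the TAP formula to a single set of
magnetizations representing several thermodynamic
states~\cite{Janis,Janis06}. He resolved these states with real replicas,
assumed that all replicas have the same local magnetizations, and arrived at
a hierarchical TAP free energy. The equivalence of the replicas remained an
assumption. Building on work of Subag~\cite{Subag}, Chen, Panchenko and Subag
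later obtained such a hierarchical functional rigorously, as the free energy
of many real replicas \emph{constrained} to surround a vector $m$ in
orthogonal directions~\cite{CPS}. Other rigorous work relates maxima of TAP
functionals to the free energy~\cite{CP,BK,Belius} or analyzes their
Hessian~\cite{GSS}. Free energies are also known at a fixed self-overlap,
total magnetization or empirical law of the spins~\cite{Pvec,BM,CHI}. The
Gibbs potential differs from all of these, because it involves an
optimization over $N$ fields that can adapt to the couplings. To our
knowledge it has not been computed in the spin-glass phase.

The aim of this paper is to compute it. For magnetizations independent of the
couplings we obtain its limit at every temperature, in the SK model and in
its finite even $p$-spin mixtures (Theorem~\ref{thm:main}). The system may
split into phases whose magnetizations average to $m$. Replica symmetry
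breaking is needed only inside each phase, and the phases are tied together
by Gaussian internal fields. As a consequence, the Gibbs potential and nearly
optimal conjugate fields can be found with a bounded number of evaluations of
the Hamiltonian and its gradient. This remains true when $m$ itself was
produced from boundedly many gradients (Theorem~\ref{thm:alg}). For the SK
model we then test the equivalence of real replicas
(Theorem~\ref{thm:SK}). It gives the exact answer for $\beta\le1$, and at all
temperatures if the mean square magnetization is small. It can fail for every
$\beta>\sqrt2$, and for $\beta\ge10$ even inside the
region~\eqref{eq:Plefka}. For uniform magnetizations we give a necessary and
sufficient condition.

Our lower bound rests on the theorem of Ref.~\cite{CPS} and on concavity. For
the upper bound we divide the sites into classes according to their internal
fields, and we refine the classes until a further refinement no longer
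changes the class averages of the spins. This is the energy-increment
argument behind weak regularity lemmas~\cite{FK}. The idea of enlarging a
subspace until it absorbs the gradient of the Hamiltonian is due to Belius
and Kistler~\cite{BK} and Belius~\cite{Belius}, who used it for TAP upper
bounds on the free energy. We apply it simultaneously to all probability
measures on the spins, so that we never need to know the optimal fields. The
internal fields are analyzed with Bolthausen's conditioning
method~\cite{Bolthausen}, used for $p$-spin models in
Refs.~\cite{AMS,Sellke}.

\section{Gibbs potential and the replicated TAP free energy}
\label{sec:TAP}

\subsection{Prescribed local magnetizations}

Let $\xi(s)=\sum_pc_ps^p$ be a finite sum over even $p\ge2$ with $c_p\ge0$.
Let $J_p$ be $p$-linear forms on $\R^N$, all of whose coefficients are
independent standard Gaussian variables, and put
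\begin{equation}
H(x)=\sum_p\sqrt{c_p}\,N^{-(p-1)/2}J_p(x,\dots,x),\qquad
\mathcal Z_N(h)=\sum_{\sigma\in\{\pm1\}^N}e^{H(\sigma)+h\cdot\sigma}.
\end{equation}
The SK model is the case $\xi(s)=\beta^2s^2/2$. All our potentials are
$-\beta$ times the physical ones. For a probability measure $\rho$ on
$\{\pm1\}^N$ with entropy $S(\rho)$, let
$\mathcal E(\rho)=\langle H\rangle_\rho+S(\rho)$. The Gibbs potential at
$m\in[-1,1]^N$ is
\begin{equation}\label{eq:Gamma}
\Gamma_N(m)=\inf_{h\in\R^N}[\ln\mathcal Z_N(h)-h\cdot m]
=\max\{\mathcal E(\rho):\langle\sigma\rangle_\rho=m\}.
\end{equation}
It is concave, and $\ln\mathcal Z_N(h)=\max_m[\Gamma_N(m)+h\cdot m]$. The
covariance matrix of the unique maximizer in Eq.~\eqref{eq:Gamma} is the
susceptibility matrix $\chi(m)$.

``With high probability'' means with probability tending to one as
$N\to\infty$. Unless stated otherwise, $C$ is a constant and $\omega$ is a
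concave nondecreasing function with $\omega(0+)=0$. Both depend only on $\xi$
and may change from line to line. Euclidean norms are written $|x|$. The
operator norm of a Gaussian multilinear form is $O(\sqrt N)$, so with high
probability
\begin{equation}\label{eq:bounds}
|H(x)|\le CN,\quad|\nabla H(x)|\le C\sqrt N,\quad\|\nabla^2H(x)\|\le C
\qquad(|x|\le2\sqrt N).
\end{equation}
We always work on this event.

For $a,b\in[-1,1]$ let $T_{a\to a}$ be the identity, and let
\begin{equation}\label{eq:reset}
T_{a\to b}(u)=u+\frac{b-a}{1-a}(1-u)\quad(b>a),\qquad
T_{a\to b}(u)=u-\frac{a-b}{1+a}(1+u)\quad(b<a).
\end{equation}
This affine map sends $[-1,1]$ into itself, takes $a$ to $b$, and moves all
points in the same direction. Suppose $\sigma$ has mean $m$, and resample its
spins independently with means $T_{m_i\to m_i'}(\sigma_i)$. The result has
mean $m'$, and spin $i$ is flipped with probability $|m_i-m_i'|/2$. The
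change of energy is controlled by Eq.~\eqref{eq:bounds}. The loss of entropy
is at most the sum of the entropies of the flip indicators. Hence
\begin{equation}\label{eq:cont}
|\Gamma_N(m)-\Gamma_N(m')|\le N\omega\bigl(|m-m'|/\sqrt N\bigr)
\quad\text{for all }m,m'.
\end{equation}

\subsection{Equivalent replicas and the hierarchical free energy}

For a nondecreasing step function $\zeta$ with values in $[0,1]$, let $\Phi$
solve the Parisi equation
\begin{equation}\label{eq:PDE}
\Phi_s+\tfrac12\xi''(s)\bigl(\Phi_{yy}+\zeta(s)\Phi_y^2\bigr)=0,\qquad
\Phi(1,y)=\ln2\cosh y .
\end{equation}
Put $\Lambda(s,a)=\inf_y[\Phi(s,y)-ay]$. For a probability measure $\mu$ on
$[-1,1]$ with $q=\int a^2d\mu$, define
\begin{equation}\label{eq:T}
\T(\mu,\zeta)=\int\Lambda(q,a)\,d\mu(a)-\frac12\int_q^1s\,\xi''(s)\zeta(s)\,ds,
\qquad\T(\mu)=\inf_\zeta\T(\mu,\zeta).
\end{equation}
We write $\T(U)$ when $\mu$ is the law of a random variable or constant $U$.
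With $\mu_m$ the empirical law of the $m_i$, the hierarchical TAP free energy
is
\begin{equation}
F_N(m)=H(m)+N\T(\mu_m).
\end{equation}
In the SK model the choice $\zeta\equiv1$ gives the classical TAP term
\begin{equation}
\T_0(\mu)=\int S(a)\,d\mu(a)+\frac{\beta^2}4(1-q)^2,
\end{equation}
where $S(a)$ is the entropy of a spin with mean $a$. Thus $\T\le\T_0$. If
$\zeta=\nu$ on $[q,q+\chi)$ and $\zeta=1$ afterwards, we recover the
continuation in $\nu$ of Eq.~(4) of Ref.~\cite{Janis}, taken with equivalent
replicas, a common overlap susceptibility $\chi$, and squared couplings
replaced by their mean.

We use the following result~\cite[Theorem 1]{CPS}. Let $B_{n,\delta}(m)$ be
the set of $n$-tuples of configurations such that $\sigma^a\cdot m$ and
$\sigma^a\cdot\sigma^b$, $a\ne b$, all differ from $|m|^2$ by less than
$\delta N$. For every $\epsilon>0$, if $\delta$ is small enough and $n$ is
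large enough, then with high probability
\begin{equation}\label{eq:CPS}
\Bigl|\frac1n\ln\sum_{B_{n,\delta}(m)}e^{\sum_aH(\sigma^a)}-F_N(m)\Bigr|
\le\epsilon N\quad\text{for all }m\in[-1,1]^N .
\end{equation}

\begin{lemma}\label{lem:T}
(i) $|\T(U)-\T(U')|\le\omega(\E|U-U'|)$.

(ii) If $|a|<1$ and $|V|\le2$, then
$\T(a+tV)\ge\T(a)-C_a(|t\E V|+t^2)$ for $|t|\le(1-|a|)/4$.

(iii) $\T(a)\ge S(a)-C(1-a^2)$ and $\T(\pm1)=0$.

(iv) In the SK model, $\T(\mu)=\T_0(\mu)$ if $\beta^2(1-q)\le1$.
\end{lemma}

\begin{pf}
Let $dX=\xi''\zeta\Phi_y\,ds+\sqrt{\xi''}\,dW$, started from $y$ at time
$s\in[0,1]$, as in Ref.~\cite{AC}. It\^o's formula gives
$\Phi_y(s,y)=\E\tanh X_1$ and
\[
\Phi_{yy}(s,y)=\E\Bigl[\cosh^{-2}X_1+\int_s^1\xi''\zeta\Phi_{yy}^2\Bigr],\qquad
1-\Phi_y(s,y)^2=\E\Bigl[\cosh^{-2}X_1+\int_s^1\xi''\Phi_{yy}^2\Bigr].
\]
The total drift and the variance of the noise are at most $\xi'(1)$.
Therefore, uniformly in $\zeta$,
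\begin{equation}\label{eq:Phi}
C^{-1}e^{-2|y|}\le\Phi_{yy}\le1-\Phi_y^2\le Ce^{-2|y|}.
\end{equation}
By Eq.~\eqref{eq:PDE}, $\Phi$ and $\Lambda$ are uniformly Lipschitz in $s$.
If $\Phi_y(s,y)=a$, then $\Lambda_a=-y$ and $\Lambda_{aa}=-1/\Phi_{yy}$. Thus
$|\Lambda_a|\le C-\frac12\ln(1-|a|)$, which is integrable, and $\Lambda_{aa}$
is bounded on compact subsets of $(-1,1)$. This proves (i) and (ii) for each
$\zeta$ with uniform constants, and hence for the infimum. Part (iii) follows
from $\Lambda(1,a)=S(a)$.

For (iv) we use a trial martingale, in the manner of Ref.~\cite{Mourrat}. Let
$dM_s=\beta(1-M_s^2)dW$ with $M_q=a$, and let
$dY=\beta^2\zeta M_s\,ds+\beta\,dW$ with any initial value. Then
\[
\frac d{ds}\E[\Phi(s,Y_s)-M_sY_s]\le-\beta^2\E[\tfrac12\zeta M_s^2+1-M_s^2],
\qquad\frac d{ds}\E S(M_s)=-\frac{\beta^2}2\E[1-M_s^2].
\]
At the final time, $\Phi(1,Y_1)-M_1Y_1\ge S(M_1)$. Minimizing over the
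initial value of $Y$ and averaging over $a\sim\mu$ gives
\[
\T(\mu,\zeta)\ge\T_0(\mu)+\frac{\beta^2}2\int_q^1(1-\zeta)(s-\E M_s^2)\,ds .
\]
The integral is nonnegative, since $\E M_q^2=q$ and
$\frac d{ds}\E M_s^2=\beta^2\E(1-M_s^2)^2\le\beta^2(1-q)\le1$.
\end{pf}

Equation~\eqref{eq:CPS} has the following rather direct consequence, valid
for all magnetizations.

\begin{proposition}\label{prop:envelope}
For every $\epsilon>0$ there is $C_\epsilon$ such that, with high
probability, for all $m$,
\begin{equation}\label{eq:sandwich}
-\epsilon N\le\Gamma_N(m)-F_N(m)\le\epsilon N
+C_\epsilon\bigl(\operatorname{Tr}\chi(m)^2\bigr)^{1/2}.
\end{equation}
Moreover, with high probability $\Gamma_N$ is uniformly within $\epsilon N$
of the concave envelope of $F_N$.
\end{proposition}

\begin{pf}
Let $\rho$ be the one-replica marginal of the Gibbs measure on
$B_{n,\delta}(m)$. Subadditivity of entropy and Eq.~\eqref{eq:CPS} give
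$\mathcal E(\rho)\ge F_N(m)-\epsilon N$. On $B_{n,\delta}(m)$ we have
$|n^{-1}\sum_a\sigma^a-m|^2\le(4/n+3\delta)N$, so the mean of $\rho$ is close
to $m$. The lower bound follows from Eq.~\eqref{eq:cont}.

Now let $\rho$ be any measure, with mean $x$ and covariance $\chi$, and put
$\tau=\sigma-x$ and $\|\chi\|_2^2=\operatorname{Tr}\chi^2$. Both
$\langle(\tau\cdot x)^2\rangle$ and $\langle(\tau^1\cdot\tau^2)^2\rangle$ are
at most $N\|\chi\|_2$. By Chebyshev's inequality, $\rho^{\otimes n}$ gives
mass at most $C_{n,\delta}\|\chi\|_2/N$ to the complement of
$B_{n,\delta}(x)$. Condition $\rho^{\otimes n}$ on this set and on its
complement, and apply the Gibbs variational inequality to each part.
Equations~\eqref{eq:bounds} and~\eqref{eq:CPS} yield
\begin{equation}\label{eq:pure}
\mathcal E(\rho)\le F_N(x)+\epsilon N+C_\epsilon\|\chi\|_2+\ln2 ,
\end{equation}
which gives the upper bound.

For the envelope we use the pinning argument~\cite{pinning}. As long as the
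conditional covariance has $\langle\|\chi\|_2^2\rangle>N^2/k$, conditioning
on one more suitably chosen spin raises the mean square of the conditional
mean by more than $N/k$. Thus at most $k$ spins, which carry entropy at most
$k\ln2$, suffice to reach $\langle\|\chi\|_2^2\rangle\le N^2/k$. Applying
Eq.~\eqref{eq:pure} to the conditional measures, with $k$ large, bounds
$\Gamma_N$ by the envelope. The reverse bound follows from
Eq.~\eqref{eq:sandwich} and the concavity of $\Gamma_N$.
\end{pf}

The envelope is still a random optimization problem in $N$ dimensions. Its
evaluation is the subject of Sec.~\ref{sec:MFT}.

\subsection{Averaging at fixed magnetizations}

We need Guerra's bound~\cite{Guerra} for recentered spins. Let
$\Delta(a,b)=\xi(a)-\xi(b)-\xi'(b)(a-b)$, which is nonnegative because $\xi$
is convex. With $c(s)=\int_s^1\xi''\zeta$, the function
\begin{equation}\label{eq:Psi}
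\Psi^a(s,y)=\Phi(s,y-c(s)a)-ay+\tfrac12c(s)a^2
\end{equation}
solves Eq.~\eqref{eq:PDE} with terminal value $\ln2\cosh y-ay$. Since
$\inf_y\Psi^a(q,y)=\Lambda(q,a)-c(q)a^2/2$,
\begin{equation}\label{eq:T2}
\T(\mu,\zeta)=\int\inf_y\Psi^a(q,y)\,d\mu(a)
-\frac12\int_q^1(s-q)\xi''\zeta\,ds .
\end{equation}

\begin{lemma}\label{lem:Guerra}
Fix $m\in[-1,1]^N$, $y\in\R^N$ and a real $s_0\le1$. Let
$A\subset\{\pm1\}^N-m$ be a nonempty set on which $|\tau|^2=Nr$, and let
$X(\tau)$ be centered Gaussian with covariance
$N\Delta(s_0+\tau\cdot\tau'/N,s_0)$. Then, for every $\zeta$ on $[s_0,1]$,
\[
\E\ln\sum_{\tau\in A}e^{X(\tau)+y\cdot\tau}\le\sum_i\Psi^{m_i}(s_0,y_i)
-\frac N2\int_{s_0}^1(s-s_0)\xi''\zeta\,ds+\frac N2\Delta(s_0+r,1).
\]
\end{lemma}

\begin{pf}
By continuity we may assume $\zeta<1$. Take the Ruelle cascade associated
with $\zeta$, with weights $v_\gamma$, overlaps
$s_{\gamma\gamma'}\in[s_0,1]$ and $s_{\gamma\gamma}=1$
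\cite[Chaps.~2,~3]{Pbook}. Let $z_i(\gamma)$ and $Y(\gamma)$ be independent
Gaussian fields with covariances $\xi'(s_{\gamma\gamma'})-\xi'(s_0)$ and
$N\int_{s_0}^{s_{\gamma\gamma'}}(s-s_0)\xi''ds$. Put
\[
\varphi(t)=\E\ln\sum_{\gamma,\,\tau\in A}v_\gamma
\exp\bigl\{\sqrt t\,[X(\tau)+Y(\gamma)]+\sqrt{1-t}\,z(\gamma)\cdot\tau
+y\cdot\tau\bigr\}.
\]
Gaussian integration by parts gives
\[
\varphi'(t)=\tfrac N2\Delta(s_0+r,1)
-\tfrac N2\E\langle\Delta(s_0+\tau\cdot\tau'/N,s_{\gamma\gamma'})\rangle
\le\tfrac N2\Delta(s_0+r,1).
\]
By the cascade recursion, $\varphi(1)$ is the left side of the assertion plus
$\frac N2\int_{s_0}^1(s-s_0)\xi''\zeta\,ds$. Dropping the restriction to $A$
gives $\varphi(0)\le\sum_i\Psi^{m_i}(s_0,y_i)$.
\end{pf}

\section{Mean-field theory with inequivalent replicas}
\label{sec:MFT}

\subsection{Variational formula}

A \emph{cavity sequence} over $\mu$ consists of finitely many real random
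variables $M$, $U_1,\dots,U_k$ and $Z_1,\dots,Z_k$ with the following
properties. The variable $M$ has law $\mu$. The vector $(Z_j)$ is centered
Gaussian and independent of $M$. For some measurable functions $f_j$,
\begin{equation}\label{eq:cavity}
U_j=f_j(M,Z_1,\dots,Z_{j-1})\in[-1,1],\qquad
\E Z_jZ_l=\xi'(\E U_jU_l).
\end{equation}
Thus $U_j$ is a trial magnetization at a typical site, and $Z_j$ is the
internal field that it generates. Any $[-1,1]$-valued function of the
existing variables can be appended as $U_{k+1}$, because the enlarged matrix
$\xi'(\E U_jU_l)$ is positive semidefinite. Define
\begin{equation}\label{eq:G}
\G(\mu)=\sup\Bigl\{\sum_jw_j\bigl[\E U_jZ_j+\T(U_j)\bigr]:\
\sum_jw_jU_j=M\Bigr\},
\end{equation}
where the supremum is over cavity sequences and deterministic probability
vectors $w$.

\begin{theorem}\label{thm:main}
Let $\xi$ be a finite even mixture. If $m^N\in[-1,1]^N$ are deterministic and
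their empirical laws converge weakly to $\mu$, then
$\Gamma_N(m^N)/N\to\G(\mu)$ in probability.
\end{theorem}

The choice $U_1=M$ describes equivalent replicas and shows that $\G\ge\T$.
The theorem and Eq.~\eqref{eq:cont} also show that $\G$ is continuous in
$\mu$.

We first explain how cavity sequences arise from the couplings. An
\emph{exploration} chooses orthonormal vectors $e_1,e_2,\dots$ one after
another, for a number of stages that does not depend on $N$. Let $E_d$ be the
span of the first $d$ vectors. An index $\alpha=(p,l,I)$ consists of a degree
$p$, a slot $l\le p$ and a list $I=(i_1,\dots,i_{p-1})$. Its order is
$\max I$. Let $t_\alpha\in\R^N$ be obtained by leaving slot $l$ of $J_p$ free
and inserting $e_{i_1},\dots,e_{i_{p-1}}$ in the other slots.

The initial $\sigma$-algebra $\F_0$ is independent of the couplings, and
$e_d$ is $\F_{d-1}$-measurable. At stage $d$ we observe all $t_\alpha$ of
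order $d$. We also form vectors $g_\alpha$ by replacing the component of
$t_\alpha$ in $E_d$ with a fresh standard Gaussian vector of $E_d$. Adjoining
these vectors to $\F_{d-1}$ defines $\F_d$. In particular, $\F_d$ determines
$\nabla H$ on $E_d$. Let $L_d$ be the span of the tensor products having at
least two factors orthogonal to $E_d$.

\begin{lemma}\label{lem:explore}
Given $\F_d$, the projections of the $J_p$ on $L_d$ are independent and
standard Gaussian. The $g_\alpha$ are independent standard Gaussian vectors,
independent of $\F_0$. For $x=\sqrt N\sum_{j\le d}a_je_j$, put
$z(a)=\sum_\alpha\sqrt{c_p}\,a_{i_1}\cdots a_{i_{p-1}}g_\alpha$. Then
\begin{equation}\label{eq:explore}
\nabla H(x)-z(a)\in E_d,\qquad H(x)=x\cdot z(a)+O(\sqrt N),
\end{equation}
where the error bound holds in probability, uniformly in $|a|\le1$.
\end{lemma}

\begin{pf}
Stage $d$ reveals exactly the projections on $L_{d-1}\ominus L_d$. This
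proves the first assertion by induction. Complete $e_1,\dots,e_d$ to an
orthonormal basis. The coordinates of the $t_\alpha$ of order $d$ along the
added basis vectors are distinct tensor entries belonging to $L_{d-1}$. Hence
the $g_\alpha$ of order $d$ are independent and standard given $\F_{d-1}$.

The gradient $\nabla H(x)$ is given by the formula for $z(a)$ with $t_\alpha$
in place of $g_\alpha$, which proves the first relation in
Eq.~\eqref{eq:explore}. For the second, consider $J_p(e_{i_1},\dots,e_{i_p})$,
and let $\alpha_l$ be the index obtained by freeing slot $l$. If $i_l$ is
strictly larger than all the other indices, this entry equals
$e_{i_l}\cdot g_{\alpha_l}$. For every slot without this property,
$e_{i_l}\cdot g_{\alpha_l}$ comes from the fresh component and is standard
Gaussian. If the largest index $j$ occurs at least twice, the entry belongs
to $L_{j-1}$ and is itself standard Gaussian. In all cases the entry equals
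$\sum_le_{i_l}\cdot g_{\alpha_l}+O(1)$. Summing the boundedly many entries
proves the claim.
\end{pf}

\begin{lemma}\label{lem:realize}
Let the $m_i$ be independent with law $\mu$, and independent of the
couplings. For every cavity sequence there is an exploration producing
vectors $u_j,z_j$ whose coordinates $(m_i,(u_{j,i},z_{j,i})_j)$ are
independent copies of $(M,(U_j,Z_j)_j)$, and
\begin{equation}\label{eq:realize}
F_N(u_j)/N\to\E U_jZ_j+\T(U_j)\quad\text{in probability.}
\end{equation}
The vector $z_j$ is known at stage $d=\dim\operatorname{span}(U_1,\dots,U_j)$.
With high probability $E_d=\operatorname{span}(u_1,\dots,u_j)$, and
$\nabla H(u_j)-z_j$ is within $o(\sqrt N)$ of $E_d$.
\end{lemma}

\begin{pf}
Orthonormalize the $U_j$ in $L^2$, skipping dependent ones, and write
$U_j=\sum_la_{jl}\varepsilon_l$. With independent standard Gaussian scalars
$G_\alpha$, the variables
$\sum_\alpha\sqrt{c_p}\,a_{ji_1}\cdots a_{ji_{p-1}}G_\alpha$ have the
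covariance required of the $Z_j$. We may therefore take them to be the $Z_j$.
By Eq.~\eqref{eq:cavity}, $\varepsilon_l$ is then a function of $M$ and of
the $G_\alpha$ of order less than $l$.

At stage $l$, evaluate this function at $(m_i,g_{\alpha,i})$ on every site.
Orthonormalize the resulting vector against $E_{l-1}$ to obtain $e_l$,
choosing any new direction if the vector lies in $E_{l-1}$. Define $u_j$ and
$z_j=z(a_j)$ by the same substitution. The site data are independent and
identically distributed by Lemma~\ref{lem:explore}. By the law of large
numbers, the empirical Gram matrix of the $\varepsilon_l$ tends to the
identity. Hence the coordinates of $u_j/\sqrt N$ in the basis $(e_l)$ tend to
$a_j$. The assertions follow from Eq.~\eqref{eq:explore}, the law of large
numbers and Lemma~\ref{lem:T}(i).
\end{pf}

\subsection{Successive refinements of the set of sites}

Let $1/\epsilon$ be an integer and put $K=\epsilon^{-2}$. Consider
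successively finer random partitions $\mathcal P_0,\dots,\mathcal P_K$ of the
sites, with a number of cells bounded independently of $N$. Let
$\mathcal V_j$ be the space of vectors that are constant on the cells of
$\mathcal P_j$, and let $P_j$ be the orthogonal projection on it. Let
$\mathcal N_j\subset\mathcal V_j$ consist of the vectors with entries in
$\epsilon\mathbb Z\cap[-1,1]$.

We call the partitions an \emph{$\epsilon$-refinement for $m$} if each
$\mathcal P_j$ is known at a deterministic stage $d_j$ of an exploration and,
with high probability, the following hold.
\begin{enumerate}
\item[(R1)] The vector $m$ varies by at most $\epsilon$ on each cell of
$\mathcal P_0$.
\item[(R2)] For $j\ge1$ and $l\le d_j$, the $\ell^1$ distance from
$\sqrt Ne_l$ to $\mathcal V_j$ is at most $\epsilon N/d_j$.
\item[(R3)] For $j\ge1$ and $u\in\mathcal N_{j-1}$, the $\ell^1$ distance
from $\nabla H(u)$ to $\mathcal V_j$ is at most $\epsilon N$.
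\end{enumerate}
The next statement reduces the concave envelope in $N$ dimensions to a mixture
of boundedly many known vectors.

\begin{proposition}\label{prop:reduce}
Given an $\epsilon$-refinement for $m$, the following holds with high
probability. For every $m'\in[-1,1]^N$ there is a probability vector $w$ on
$\mathcal N_K$, with mean $\bar u=\sum_uw_uu$, such that
\begin{equation}\label{eq:reduce}
\Gamma_N(m')\le\sum_uw_uF_N(u)+N\omega(\epsilon),\qquad
|\bar u-m|\le|m'-m|+2\epsilon\sqrt N .
\end{equation}
\end{proposition}

\begin{pf}
Put $R_x(\tau)=H(x+\tau)-H(x)-\nabla H(x)\cdot\tau$. We first show that with
high probability, for every $1\le j\le K$ and every possible value $x$ of
$P_j\sigma$,
\begin{equation}\label{eq:class}
\ln\sum_{\sigma:\,P_j\sigma=x}e^{R_x(\sigma-x)}\le N\T(\mu_x)+C\epsilon N .
\end{equation}
Let $d=d_j$. Define $H'$ by keeping the projections of the couplings on $L_d$
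and resampling their other components. By Lemma~\ref{lem:explore}, $H'$ is a
copy of $H$ independent of $\F_d$, and hence of $\mathcal P_j$. Let $R'_x$ be
its remainder. Every term of a remainder contains $\tau$ at least twice, so
$R_x(\tau)=R'_x(\tau)$ when $\tau\perp E_d$.

The vector $\tau=\sigma-P_j\sigma$ is orthogonal to $\mathcal V_j$, has norm
at most $\sqrt N$, and has entries bounded by $2$. By (R2), its projection on
$E_d$ has norm at most $2\epsilon\sqrt N$. Equation~\eqref{eq:bounds} for $H$
and $H'$ therefore gives $|R_x(\tau)-R'_x(\tau)|\le C\epsilon N$.

Now condition on $\F_d$, fix $x$, and put $q=|x|^2/N$. All the vectors $\tau$
in question are orthogonal to $x$ and have $|\tau|^2=N(1-q)$. On them, $R'_x$
has covariance $N\Delta(q+\tau\cdot\tau'/N,q)$. Apply Lemma~\ref{lem:Guerra}
with $s_0=q$ and $y\in\mathcal V_j$, for which $y\cdot\tau=0$. Optimizing
over $y$ and $\zeta$ by means of Eq.~\eqref{eq:T2} gives
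$\E[\ln\sum e^{R'_x}\mid\F_d]\le N\T(\mu_x)$. There are only polynomially
many values of $x$, and the variance of $R'_x(\tau)$ is at most $CN$.
Gaussian concentration and a union bound prove Eq.~\eqref{eq:class}.

The rest of the argument is deterministic. Let $\rho$ attain $\Gamma_N(m')$.
The increments $P_j\sigma-P_{j-1}\sigma$ are mutually orthogonal, so some
$1\le j\le K$ satisfies
\[
\langle|P_j\sigma-P_{j-1}\sigma|^2\rangle_\rho\le N/K=\epsilon^2N .
\]
Let $x=P_j\sigma$, and let $u'\in\mathcal N_{j-1}$ be the rounding of
$P_{j-1}\sigma$. By (R3) and Eq.~\eqref{eq:bounds},
\[
|\nabla H(x)\cdot(\sigma-x)|\le2\epsilon N+C\sqrt N\,|x-u'| ,
\]
and the average of the right side is at most $C\epsilon N$. The entropy of
$x$ is $O(\ln N)$. The Gibbs variational inequality, applied conditionally on
$x$ together with Eq.~\eqref{eq:class}, now gives
\[
\Gamma_N(m')=\mathcal E(\rho)\le\langle F_N(x)\rangle_\rho+C\epsilon N .
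\]
Let $w$ be the law of the rounding of $x$ to $\mathcal N_K$. Rounding changes
$F_N$ by at most $N\omega(\epsilon)$. Finally,
$\langle x\rangle_\rho=P_jm'$, and (R1) gives
$|P_jm'-m|\le|m'-m|+\epsilon\sqrt N$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:main}]
After a permutation, an independent sample from $\mu$ is within $o(\sqrt N)$
of $m^N$. By Eq.~\eqref{eq:cont} and permutation invariance, we may therefore
take $m$ as in Lemma~\ref{lem:realize}.

Realize any cavity sequence and weights admitted in Eq.~\eqref{eq:G}. Then
$\sum_jw_ju_j=m$ almost surely. Concavity and Eq.~\eqref{eq:sandwich} give
$\Gamma_N(m)\ge\sum_jw_jF_N(u_j)-o(N)$. The lower bound follows from
Eq.~\eqref{eq:realize}.

For the upper bound we build one cavity sequence for each $\epsilon$. Let
$\mathcal A_0$ be the finite $\sigma$-algebra generated by $M$ rounded to
$\epsilon\mathbb Z$. Given $\mathcal A_j$, $j\le K$, append all
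$\mathcal A_j$-measurable functions with values in
$\epsilon\mathbb Z\cap[-1,1]$. Round each of their fields $Z$ to finitely
many values, with mean error at most $\epsilon/2$. Adjoin the rounded fields
to $\mathcal A_j$ to obtain $\mathcal A_{j+1}$.

The realization of this sequence turns the $\mathcal A_j$ into partitions
$\mathcal P_j$ of the sites. Condition (R1) is clear. Condition (R2) holds
because $E_{d_j}\subset\mathcal V_{j-1}$ with high probability. Condition
(R3) follows from the last assertion of Lemma~\ref{lem:realize} and the law
of large numbers. Every element of $\mathcal N_K$ is one of the realized
vectors $u_l$. Apply Proposition~\ref{prop:reduce} with $m'=m$, and use
Eq.~\eqref{eq:realize} and the convergence of Gram matrices. With high
probability there are weights $w$ such that, with $\bar U=\sum_lw_lU_l$,
\[
\Gamma_N(m)/N\le\sum_lw_l[\E U_lZ_l+\T(U_l)]+\omega(\epsilon),\qquad
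\|\bar U-M\|_{L^2}\le3\epsilon .
\]

For any such fixed weights, append $U_l'=T_{\bar U\to M}(U_l)$ with fields
$Z_l'$. By Eq.~\eqref{eq:reset}, $\sum_lw_lU_l'=M$ and
$\sum_lw_l|U_l'-U_l|=|\bar U-M|$. The covariance in Eq.~\eqref{eq:cavity}
gives $\|Z_l'-Z_l\|_{L^2}\le C\|U_l'-U_l\|_{L^2}$. By Lemma~\ref{lem:T}(i)
and Jensen's inequality, replacing $U_l$ by $U_l'$ changes the sum by at most
$\omega(\epsilon)$. Hence $\Gamma_N(m)/N\le\G(\mu)+\omega(\epsilon)$ with
high probability, and we let $\epsilon\to0$.
\end{pf}

\subsection{Conjugate fields}

Call $m\in[-1,1]^N$ \emph{$k$-accessible} if it is produced by a measurable,
possibly randomized procedure whose only access to the couplings is the value
of $\nabla H$ at $k$ adaptively chosen points. Deterministic vectors are
$0$-accessible. The result of $k$ iterations of the TAP equations is
$k$-accessible.

\begin{theorem}\label{thm:alg}
For every finite even mixture $\xi$, every $k\ge0$ and every $\delta>0$,
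there are a constant $C_*$ and an algorithm with the following property.
Given a $k$-accessible $m$ and its $k$ query points, the algorithm uses at
most $C_*$ evaluations of $H$ and $\nabla H$, and at most $C_*N$ further
operations on real numbers. It returns a number $\widehat\Gamma$ and fields
$h$ such that, with high probability,
\[
|\widehat\Gamma-\Gamma_N(m)|\le\delta N,\qquad
0\le\ln\mathcal Z_N(h)-h\cdot m-\Gamma_N(m)\le\delta N .
\]
\end{theorem}

For the SK model the total cost is $O(N^2)$ at every fixed temperature and
accuracy.

\begin{pf}
Orthonormalizing the query points turns the given procedure into an
exploration. We add arbitrary directions when necessary to keep the stage
numbers deterministic. Define $\mathcal P_0$ by rounding $m$. Given
$\mathcal P_{j-1}$, query $\nabla H$ on $\mathcal N_{j-1}$ and extend the
exploration accordingly. By truncation and rounding, any vector of norm at
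most $C\sqrt N$ can be approximated in $\ell^1$, within any fixed multiple of
$N$, by a vector with entries in a fixed finite set. Do this for the
gradients and for all $\sqrt Ne_l$, and split the cells according to the
resulting entries. This gives an $\epsilon$-refinement.

For $L\ge1$, let $\widehat\Gamma$ be the maximum of
\[
\sum_uw_uF_N(u)-\frac L2|\bar u-m|^2
\]
over probability vectors $w$ on $\mathcal N_K$, and put $h=L(m-\bar u)$ at a
maximizer. This problem has bounded dimension. It suffices to solve it within
$\epsilon N$, so by Lemma~\ref{lem:T}(i) a fixed finite table of values of
$\T$ is enough.

Put $D(v)=\Gamma_N(v)-\frac L2|v-m|^2$ and $D_*=\max D$. Apply
Proposition~\ref{prop:reduce} at the maximizer of $D$, and use
Eq.~\eqref{eq:sandwich} with the concavity of $\Gamma_N$. We obtain
\[
D_*-\eta N\le\widehat\Gamma\le D(\bar u)+\eta N,\qquad
\eta=\omega(\epsilon)+CL\epsilon .
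\]
For any $v$ in the cube and $0<t\le1$, concavity then gives
\[
2\eta N\ge D(\bar u+t(v-\bar u))-D(\bar u)
\ge t[\Gamma_N(v)-\Gamma_N(\bar u)+h\cdot(v-\bar u)]-2Lt^2N .
\]
Taking $t=\sqrt{\eta/L}$ and maximizing over $v$ yields
\[
\ln\mathcal Z_N(h)-h\cdot m
\le\Gamma_N(\bar u)-L|\bar u-m|^2+4N\sqrt{L\eta}
\le D_*+4N\sqrt{L\eta}.
\]
By Eq.~\eqref{eq:cont},
$0\le D_*-\Gamma_N(m)\le N\sup_{0\le r\le2}[\omega(r)-Lr^2/2]$. We choose
first $L$ large and then $\epsilon$ small.
\end{pf}

\subsection{Stability conditions}

We now restrict ourselves to the SK model and ask when equivalent replicas
are optimal, that is, when $\G=\T$. Put
$\kappa(\mu)=\int(a^3/\artanh a)\,d\mu(a)$, with the integrand equal to zero
at $0$ and $\pm1$. For a uniform magnetization $0<a<1$ and
$-a-a^2\le x\le a-a^2$, define the scalar Parisi value
\begin{equation}\label{eq:B}
B_a(x)=\inf_{\zeta,\,t\in\R}\Bigl\{\Psi^a(s_0,ta)-tx
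-\frac{\beta^2}2\int_{s_0}^1(s-s_0)\zeta\,ds\Bigr\},\qquad s_0=a^2+2x .
\end{equation}
Equation~\eqref{eq:T2} gives $B_a(0)=\T(a)$.

\begin{theorem}\label{thm:SK}
In the SK model the following statements hold.

(a) There is an absolute constant $q_0>0$ such that, for every $\beta>0$,
$\G(\mu)=\T(\mu)$ whenever $q\le q_0$ or $2\beta^2\kappa(\mu)\le1$.

(b) $\G(\mu)=\T_0(\mu)$ for every $\mu$ if and only if $\beta\le1$.

(c) For $0<a<1$, $\G(\delta_a)=\T(a)$ if and only if there is $b\in\R$ with
$B_a(x)\le B_a(0)+bx$ for all $x$. Otherwise $\G(\delta_a)$ strictly exceeds
even the concave envelope of $a'\mapsto\T(a')$ at $a$.

(d) $\G(\mu)>\T(\mu)=\T_0(\mu)$ whenever
$\beta^2(1-q)<1<2\beta^2\int a^2(1-a^2)\,d\mu$. For every $\beta>\sqrt2$ this
occurs at some uniform magnetization.

(e) If $\beta\ge10$ and $a=1-\beta^{-3}$, then
$\G(\delta_a)>\T(\delta_a)=\T_0(\delta_a)$, although $m_i\equiv a$ satisfies
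both conditions~\eqref{eq:Plefka}.
\end{theorem}

\begin{pf}[Proof of (a)]
By continuity, and after mixing in a little of $\delta_0$, we may assume that
the hypothesis is strict and that $\mu$ has finite support in $(-1,1)$. Take
$m$ with entries in this support, and now write $q=|m|^2/N$. Put
$\tau=\sigma-m$ and $x=m\cdot\tau/N$, so that $|\tau|^2=N(1-q-2x)$. For
deterministic fields $y$, let
\[
f(x)=\frac1N\E\ln\sum_{\tau:\,m\cdot\tau=Nx}e^{H(\tau)+y\cdot\tau}.
\]
Since $H$ is quadratic,
$\langle H(\sigma)\rangle=H(m)+\langle H(\tau)+(y-bm)\cdot\tau\rangle$ under
any measure with mean $m$. There are polynomially many values of $x$, and
$H(m)=o(N)$. Gaussian concentration therefore gives, for any deterministic
$b$,
\begin{equation}\label{eq:slices}
\Gamma_N(m)/N\le\max_x[f(x)-bx]+o(1).
\end{equation}
In the SK model the covariance in Lemma~\ref{lem:Guerra} is that of $H(\tau)$
for every $s_0$. Hence, for all $s_0\le1$, $t$ and $\zeta$,
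\begin{equation}\label{eq:f}
f(x)\le\frac1N\sum_i\Psi^{m_i}(s_0,y_i+tm_i)-tx
-\frac{\beta^2}2\int_{s_0}^1(s-s_0)\zeta\,ds+\frac{\beta^2}4(s_0-q-2x)^2 .
\end{equation}
Choose $\zeta$ with $\T(\mu_m,\zeta)\le\T(\mu_m)+\epsilon$, where
$\epsilon\le1$. Let $y_i$ minimize $\Psi^{m_i}(q,\cdot)$.

Suppose first that $2\beta^2\kappa(\mu_m)\le1$. By Eq.~\eqref{eq:Phi},
$\artanh\Phi_y$ is $1$-Lipschitz in $y$. Integrating this bound gives
\[
\Psi^{m_i}(q,y_i+u)-\Psi^{m_i}(q,y_i)\le\ln(\cosh u+m_i\sinh u)-m_iu
\le\frac{u^2}2\,\frac{m_i}{\artanh m_i}.
\]
The last step is the Kearns-Saul inequality~\cite{KS}, with the ratio read as
$1$ at $m_i=0$. Equation~\eqref{eq:f} with $s_0=q$ and $t=2\beta^2x$ gives
\[
f(x)\le\T(\mu_m,\zeta)+\beta^2x^2[2\beta^2\kappa(\mu_m)-1]\le\T(\mu_m,\zeta).
\]
We conclude by Eq.~\eqref{eq:slices} with $b=0$. This case includes all
$\beta\le1$, because $2a^3\le\artanh a$ on $[0,1)$. Indeed, $\artanh a-2a^3$
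vanishes at $0$, diverges at $1$, and exceeds $0.011$ at its only interior
local minimum, $a^2=1/2+1/\sqrt{12}$.

It remains to treat $\beta\ge1$ and small $q$. We assume $q\le1/100$, and all
constants in the rest of this proof are absolute. Extend $\zeta$ by zero to
$s<q$. Comparison with the terminal values $\pm y$ gives
$\Phi(q,y)\ge|y|+c(q)/2$. The trial function $\zeta=0$ gives
$\T\le\ln2+\beta$. Therefore
\[
\frac{\beta^2}2\int_q^1(1-s)\zeta\,ds\le\T(\mu_m,\zeta)\le3\beta ,
\]
and monotonicity implies $\beta\zeta(s)\le192$ for $s\le3/4$.

The functions $\psi(s,v)=\Psi^{m_i}(s,y_i+\beta v)/\beta$ satisfy
\[
\psi_s+\tfrac12(\psi_{vv}+\beta\zeta\psi_v^2)=0,\qquad|\psi_v|\le2,\qquad
\psi_v(q,0)=0 .
\]
Their $v$-derivatives of orders two to four are bounded by an absolute
constant for $|s|\le1/2$. To see this, let
$n_l(s)=\|\partial_v^l\psi(s,\cdot)\|_\infty$ and suppose that
$n_1,\dots,n_{l-1}\le C$ on $[-1/2,s']$, where $s'\le3/4$. Duhamel's formula
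for $\psi_v$ gives
\[
n_l(s)\le\frac C{\sqrt{s'-s}}+C\int_s^{s'}\frac{1+n_l(r)}{\sqrt{r-s}}\,dr .
\]
The singular Gronwall inequality bounds $n_l$ on $[-1/2,s'-1/12]$, and three
such steps suffice. It follows from the equation that $\psi_v$ and
$\psi_{vv}$ are Lipschitz in $(s,v)$ for $|s|\le1/2$. Since $\psi_v(q,0)=0$,
\[
\psi(s,v)\le\psi(q,0)-\tfrac12(s-q)\psi_{vv}(q,0)+C[(s-q)^2+v^2].
\]

Use Eq.~\eqref{eq:f} with $s_0=q+2x$ and $t=\beta t'$. Here $|s_0|\le1/2$,
because $|x|\le2\sqrt q$. The last term of Eq.~\eqref{eq:f} vanishes. The
integral term, with its minus sign, is concave in $s_0$ and so lies below its
tangent at $q$. Hence, for some $b$ independent of $x$ and $t'$,
\[
f(x)\le\T(\mu_m,\zeta)+bx+\beta[C_1x^2+C_1qt'^2-t'x].
\]
With $t'=2C_1x$ the bracket is nonpositive as soon as $q\le1/(4C_1^2)$.
Equation~\eqref{eq:slices} completes the proof.
\end{pf}

\begin{pf}[Proof of (b)]
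For $\beta\le1$, combine the first case above with Lemma~\ref{lem:T}(iv). For
$\beta>1$, spin-flip symmetry gives $\Gamma_N(0)=\ln\mathcal Z_N(0)$. The
limit of $N^{-1}\ln\mathcal Z_N(0)$ is then strictly smaller than
$\ln2+\beta^2/4=\T_0(\delta_0)$~\cite{Toninelli}.
\end{pf}

In the SK model the field belonging to a variable $U$ of a cavity sequence is
linear in $U$. We denote it by $Z(U)$, and extend the notation to bounded $U$
by scaling.

\begin{pf}[Proof of (c)]
Take $m_i\equiv a$ and $y=0$. Equation~\eqref{eq:f} gives $f\le B_a$, so
sufficiency follows from Eq.~\eqref{eq:slices}.

If no such $b$ exists, there are $x_1<0<x_2$, weights $w_1,w_2$ and a number
$c>0$ with
\[
w_1x_1+w_2x_2=0,\qquad w_1B_a(x_1)+w_2B_a(x_2)=\T(a)+2c .
\]
Panchenko's lower bound at constrained self-overlap~\cite[Theorem 2]{Pvec},
applied to scalar spins $\tau_i\in\{\pm1-a\}$, states that for every
$\eta>0$
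\[
\liminf_N\frac1N\E\ln\sum_{\tau:\,|m\cdot\tau/N-x_l|<\eta}e^{H(\tau)}
\ge B_a(x_l).
\]
His multiplier of $\tau_i^2=1-a^2-2a\tau_i$ is our $-t/2$. Let $\eta\to0$
slowly, and mix the two restricted Gibbs measures with weights $w_l$. The
mixture has mean $m+v$ with $\sum_iv_i=o(N)$. By Gaussian concentration and
concavity of entropy, with high probability
\[
\Gamma_N(m+v)\ge H(m)+\nabla H(m)\cdot v+N[\T(a)+c].
\]
For small fixed $t>0$, Eq.~\eqref{eq:sandwich} and Lemma~\ref{lem:T}(ii) give
\[
\Gamma_N(m-tv)\ge H(m)-t\nabla H(m)\cdot v+N[\T(a)-C_at^2]-o(N).
\]
Average these two bounds with weights $t/(1+t)$ and $1/(1+t)$. The gradient
terms cancel, and concavity yields $\G(\delta_a)>\T(a)$ for small $t$.

The last assertion is now clear if the envelope at $a$ equals $\T(a)$.
Otherwise the envelope equals $w_1\T(a_1)+w_2\T(a_2)$, where $a_1<a<a_2$ are
contact points of a supporting line and $w_1a_1+w_2a_2=a$. Neither point is
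$\pm1$, because $\T$ has infinite slope there by Lemma~\ref{lem:T}(iii). Put
$V=\operatorname{sgn}Z(1)$, and use the phases $a_1-tV/w_1$ and $a_2+tV/w_2$
in Eq.~\eqref{eq:G}. Their energy is $t(a_2-a_1)\E|Z(1)|+O(t^2)$. By
Lemma~\ref{lem:T}(ii) the loss in $\T$ is only $O(t^2)$, so a small $t>0$
gives a strict gain.
\end{pf}

For disorder-independent magnetizations, Gufler, Schertzer and Schmidt
related Plefka's second condition to the sign of the TAP Hessian~\cite{GSS}.
The next proof finds the unstable direction among the cavity sequences.

\begin{pf}[Proof of (d)]
Put $D=1-M^2$ and $A=\E M^2D$, and let $[z]$ denote $z$ clipped to $[-L,L]$.
Define $V_0=0$ and $V_{n+1}=D(M+[Z(V_n)])$. The fields are independent of
$M$, so
\[
\E(V_{n+1}-V_n)^2\le\beta^2\E D^2\;\E(V_n-V_{n-1})^2,\qquad
\beta^2\E D^2\le\beta^2(1-q)<1 .
\]
Thus $(V_n,Z(V_n))$ converges in $L^2$ to a pair $(V,Z)$ with $V=D(M+[Z])$.
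The Gaussian variable $Z$ has variance
$\beta^2\E V^2\le\beta^2/(1-\beta^2\E D^2)$, uniformly in $L$.

Use the phases $M\pm tV_n$ with equal weights. Since $|V_n|\le(1+L)D$, they
lie in $[-1,1]$ for small $t$, and Lemma~\ref{lem:T}(iv) applies to them.
Their value in Eq.~\eqref{eq:G} is $\T_0(\mu)+t^2Q_n+o(t^2)$, where
\[
Q_n=\E V_nZ(V_n)-\frac12\E\frac{V_n^2}D-\frac{\beta^2}2(1-q)\E V_n^2
+\beta^2(\E MV_n)^2
\]
and $V_n^2/D=0$ where $D=0$. As $n\to\infty$,
\[
Q_n\to\beta^2A^2-\frac A2-\frac{1-q}2\,\E(Z-[Z])^2 .
\]
This is positive for large $L$, because $2\beta^2A>1$. For $\beta>\sqrt2$,
both hypotheses hold for $\mu=\delta_a$ with $a^2$ slightly larger than
$1-\beta^{-2}$.
\end{pf}

\begin{pf}[Proof of (e)]
Here $\beta^2(1-a^2)\le2/\beta$, so conditions~\eqref{eq:Plefka} hold and
$\T=\T_0$. Choosing the spins one by one, each along the field of its
predecessors, gives
$\max_\sigma H(\sigma)\ge[\frac23\sqrt{2/\pi}-o(1)]\beta N$~\cite{ALR}. Hence
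$\Gamma_N(0)\ge\beta N/2$ with high probability. Concavity between $0$ and
$(1,\dots,1)$ gives $\G(\delta_a)\ge(1-a)\beta/2$. On the other hand, for
$\beta\ge10$,
\[
\T_0(\delta_a)\le(1-a)\bigl[\tfrac12\ln(2e\beta^3)+\beta^{-1}\bigr]
<(1-a)\beta/2 .
\]
\end{pf}

\subsection{Physical interpretation of the order parameters}

Equation~\eqref{eq:G} can be read as the free energy per replica of a large
collection of real replicas, a fraction $w_j$ of which has magnetization
$U_j$. Only the average over the replicas is prescribed. The classical TAP
formula can then fail in two ways, which act in opposite directions.

In the first, the replicas keep a common magnetization and $\zeta$ becomes
nontrivial. This is the mechanism of Ref.~\cite{Janis}. It lowers the
potential from $\T_0$ to $\T$. By Theorem~\ref{thm:SK}(a) it is the complete
answer for $q\le q_0$, however low the temperature.

In the second, the replicas acquire different magnetizations, which raises
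the potential from $\T$ to $\G$. By Eq.~\eqref{eq:sandwich}, the spin-glass
susceptibility $N^{-1}\operatorname{Tr}\chi(m)^2$ is then of order $N$. No
number of hierarchical levels can account for this, since adding levels only
lowers the infimum in Eq.~\eqref{eq:T}. Part (d) shows this splitting arising
from the instability behind Plefka's second condition, and part (e) shows
that it can also occur without that instability. By part (c), an ordinary
Maxwell construction between uniform magnetizations is never sufficient once
a uniform profile splits. Different phases generate different internal
fields, and each gains energy by following its own.

\section{Conclusions}

We obtained the limiting Gibbs potential of the SK model and its finite even
mixtures at all temperatures, for magnetizations independent of the
couplings. It is the best mixture of hierarchical TAP free energies over
phases that can be built in finitely many steps from Gaussian internal
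fields. The same reduction gives nearly optimal conjugate fields from a
bounded number of evaluations of the Hamiltonian and its gradient, without
finding or sampling any low-energy configuration. In the SK model it proves
the equivalence of real replicas, at the level of the Gibbs potential, in a
region that reaches zero temperature. It also shows that this equivalence can
be broken, and that Plefka's two conditions do not guarantee the TAP formula.

Several questions are not settled here. When phases coexist, we have neither
a closed form for the supremum in Eq.~\eqref{eq:G} nor a proof that it is
attained. We have not located the smallest $\beta$ at which coexistence
occurs, beyond placing it between $1$ and $\sqrt2$. The constant $C_*$ given
by our proof grows extremely fast with the accuracy. For magnetizations with
unrestricted dependence on the couplings, only
Proposition~\ref{prop:envelope} applies.

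\end{document}
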